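# A Short Proof of the Minimax Optimality of the 1/3-Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes mixtures with a symmetric Dirichlet prior are a standard way to compress and predict data from an unknown memoryless source. Jääsaari proved that for sample size $n>2$ and alphabet size $m>\frac52n+\frac4{n-2}+\frac32$, the hyperparameter $1/3$ minimizes the worst-case regret of the mixture.

We give a short, self-contained proof that works for all $n\ge2$ and $m\ge\frac52n$. It rests on one geometric series and one application of Jensen's inequality, and it uses no special functions. The same calculation identifies exactly which alphabet sizes $m\ge n$ make $1/3$ optimal.

**Keywords:** universal coding, Dirichlet prior, worst-case regret, large alphabet

## 1 Introduction

A probability distribution on sequences can serve both as a code and as a predictor. When the source is unknown, its performance is measured by the regret, which compares its code-length with that of the best source chosen after seeing the data. Shtarkov [9] showed that the normalized maximum likelihood distribution has the smallest worst-case regret. Its sequential probabilities are expensive to compute, so Bayes mixtures are often used in its place.

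For memoryless sources the usual prior is $\mathrm{Dir}(\alpha,\ldots,\alpha)$, which leaves one number to be chosen. The classical choice $\alpha=1/2$ is due to Krichevsky and Trofimov [8]. Xie and Barron [11] and Watanabe and Roos [10] found modifications of it that are asymptotically minimax for a fixed alphabet.

When the alphabet is large compared to the sample, the best choice is exactly $\alpha=1/3$. This is the main theorem of Jääsaari's thesis [6, Theorem 15], later published with Leppä-aho, Silander and Roos [7]. This paper makes two contributions:

- We prove that theorem from a single elementary lemma, under the weaker assumptions $n\ge2$ and $m\ge\frac52n$ (Theorem 2).
- As a by-product, we obtain a necessary and sufficient condition for the optimality of $1/3$ when $m\ge n$ (Theorem 3). The critical ratio $m/n$ tends to $2.139\ldots$, in agreement with the numerical estimate in [6].

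Section 2 fixes the notation and Section 3 writes the regret in a convenient form. Section 4 reviews the earlier proof, gives the new one and derives the exact condition. Section 5 compares the two proofs.

## 2 Preliminaries

Let $x^n$ be a sequence of length $n$ over the alphabet $\{1,\ldots,m\}$, and let $n_j$ be the count of the symbol $j$ in it. Logarithms are natural, $0^0=1$, and empty products equal one.

A memoryless source with parameter $\theta=(\theta_1,\ldots,\theta_m)$ gives $x^n$ the probability $\prod_j\theta_j^{n_j}$, which is largest at $\theta_j=n_j/n$. The regret of a distribution $p$ on $x^n$ is therefore

$$
\operatorname{regret}(p,x^n)=\log\frac{\prod_{j=1}^m(n_j/n)^{n_j}}{p(x^n)}.
$$

## 3 Mixture codes

For $\alpha>0$, let $p_{B,\alpha}$ be the Bayes mixture with prior $\mathrm{Dir}(\alpha,\ldots,\alpha)$. This is the add-$\alpha$ rule: a symbol seen $k$ times among the first $i$ observations comes next with probability

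$$
\frac{\alpha+k}{m\alpha+i}=\frac{1+kt}{m+it},\qquad\text{where } t=\frac1\alpha .
$$

We use $t$ as the parameter, as in the urn scheme of Eggenberger and Pólya [1]. Multiplying the predictions gives

$$
p_{B,1/t}(x^n)=\frac{\prod_{j=1}^m\prod_{i=0}^{n_j-1}(1+it)}{\prod_{i=0}^{n-1}(m+it)}.
$$

Hence

$$
\operatorname{regret}(p_{B,1/t},x^n)=A(t)+\sum_{j=1}^m\log w_t(n_j),\tag{1}
$$

where

$$
A(t)=\sum_{i=0}^{n-1}\log\frac{m+it}{n},\qquad w_t(k)=\frac{k^k}{\prod_{i=0}^{k-1}(1+it)}.
$$

The first three weights are

$$
w_t(0)=w_t(1)=1,\qquad w_t(2)=\frac4{1+t}.
$$

They coincide precisely at $t=3$, which is where the value $\alpha=1/3$ comes from.

## 4 Large alphabet coding

### 4.1 Related work

Several Dirichlet-type methods have been designed for large alphabets. Hutter [5] adapts the total prior mass to the number of distinct symbols observed, and Feder et al. [2] construct priors from normalized products of Dirichlet vectors. Our question concerns the best fixed symmetric hyperparameter, for which the closest works are [6] and [7]. Our comparisons refer to the proof in the thesis [6]. Of the conference version [7] we have consulted only the abstract, which states the same bound. We know of no proof outside these two works.

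Jääsaari considers a sequence of distinct symbols and a sequence whose symbols come in pairs. He shows that both are worst cases at $\alpha=1/3$, and that moving $\alpha$ in either direction raises the regret of one of them. We keep this plan. The statement of Lemma 1 below is also his, being the integer case of [6, Lemma 10] in different notation.

What we replace is the analysis, which takes five lemmas in [6]. Our proof of Lemma 1 refines the textbook proof of $(1+1/k)^k<3$, in which the binomial expansion is compared with a geometric series.

### 4.2 Optimality of the 1/3-mixture

**Lemma 1.** *For every integer $k\ge0$ we have $w_3(k)\le1$, with equality exactly when $k\le2$.*

*Proof.* Since $w_3(0)=w_3(1)=w_3(2)=1$, it suffices to show that for $k\ge2$,

$$
\frac{w_3(k+1)}{w_3(k)}=\frac{k+1}{3k+1}\Bigl(1+\frac1k\Bigr)^k<1 .
$$

In the expansion $(1+1/k)^k=\sum_{j=0}^k\binom kj k^{-j}$, the terms $j=0$ and $j=1$ equal one. For $1\le j<k$, the ratio of term $j+1$ to term $j$ is $\frac{k-j}{(j+1)k}$, which is at most $r=\frac{k-1}{2k}\in(0,1)$. Therefore

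$$
\Bigl(1+\frac1k\Bigr)^k<1+(1+r+r^2+\cdots)=1+\frac{2k}{k+1}=\frac{3k+1}{k+1}.\qquad\square
$$

**Theorem 2.** *Let $n\ge2$ and $m\ge\frac52n$ be integers. Then $\alpha=1/3$ is the unique minimizer over $\alpha>0$ of*

$$
\max_{x^n}\operatorname{regret}(p_{B,\alpha},x^n).
$$

*Proof.* Let $F(t)$ be this maximum at $\alpha=1/t$, and put $q=\lfloor n/2\rfloor$. By (1), a sequence of $n$ distinct symbols has regret $A(t)$. A sequence made of $q$ symbols occurring twice and $n-2q$ occurring once has regret

$$
B(t)=A(t)+q\log\frac4{1+t}.
$$

Both sequences exist because $m\ge n$, so $F\ge A$ and $F\ge B$. Lemma 1 and (1) then give $F(3)=A(3)=B(3)$.

Let $t>3$. The function $A$ is strictly increasing, so $F(t)\ge A(t)>A(3)=F(3)$.

Let $0<t<3$. The function $s\mapsto s/(m+st)$ is concave for $s\ge0$, and the numbers $1,\ldots,n-1$ have mean $n/2$. By Jensen's inequality,

$$
A'(t)=\sum_{i=1}^{n-1}\frac{i}{m+it}\le\frac{n-1}{2m/n+t}\le\frac{2q}{5+t}<\frac{q}{1+t}.\tag{2}
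$$

The second inequality uses $n-1\le2q$ and $2m/n\ge5$, and the third is equivalent to $t<3$. Thus $B'(t)=A'(t)-q/(1+t)$ is negative on $(0,3)$, and $F(t)\ge B(t)>B(3)=F(3)$. $\square$

If $n>2$ and $m>\frac52n+\frac4{n-2}+\frac32$, then $m>\frac52n$. Theorem 2 therefore contains [6, Theorem 15] in full.

### 4.3 The exact range of optimality

This subsection is a supplement and is not needed for Theorem 2. Leaving the sum in (2) unestimated yields an exact condition. We keep the notation $F$, $B$ and $q$, and set

$$
S(n,m)=4A'(3)=\sum_{i=1}^{n-1}\frac{4i}{m+3i}.
$$

**Theorem 3.** *Let $m\ge n\ge2$. If $S(n,m)\le\lfloor n/2\rfloor$, then $\alpha=1/3$ is the unique minimizer of the worst-case regret. Otherwise it is not a minimizer.*

*Proof.* Suppose that $S(n,m)\le q$. Apart from (2), the proof of Theorem 2 uses only $m\ge n\ge2$, so it is enough to show that $B'<0$ on $(0,3)$. We have

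$$
(1+t)B'(t)=\sum_{i=1}^{n-1}\frac{i(1+t)}{m+it}-q .
$$

The $i$th summand has derivative $i(m-i)/(m+it)^2>0$. For $t<3$ the right-hand side is thus strictly less than its value at $t=3$, which is $S(n,m)-q\le0$.

Suppose that $S(n,m)>q$. By Lemma 1 and (1), a sequence attains $F(3)=A(3)$ only if all its counts are at most two. If $d\le q$ of these counts equal two, its regret is $A(t)+d\log\frac4{1+t}$, whose derivative at $t=3$ is $(S(n,m)-d)/4>0$. Each such sequence therefore has regret below $F(3)$ for all $t<3$ close enough to $3$. By continuity, so does each sequence that does not attain $F(3)$. There are finitely many sequences, so $F(t)<F(3)$ for some $t$. $\square$

**Example 4.** For $n=3$, Theorem 2 covers all $m\ge8$, whereas the bound in [6] requires $m\ge14$. Since $S(3,7)=66/65>1$, the value $1/3$ is not optimal at $m=7$.

Let $m^*(n)$ be the least $m\ge n$ for which $1/3$ is optimal. As $S(n,m)$ decreases in $m$, the value $1/3$ remains optimal for all larger $m$.

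**Corollary 5.** *As $n\to\infty$, the ratio $m^*(n)/n$ tends to the unique positive solution $c=2.139\ldots$ of*

$$
c\log\Bigl(1+\frac3c\Bigr)=\frac{15}8 .
$$

*Proof.* For fixed $\rho\ge1$, convergence of Riemann sums gives

$$
\frac{S(n,\lceil\rho n\rceil)}n\longrightarrow I(\rho)=\int_0^1\frac{4s}{\rho+3s}\,ds=\frac43-\frac{4\rho}9\log\Bigl(1+\frac3\rho\Bigr).
$$

The function $I$ is continuous and strictly decreasing on $(0,\infty)$, satisfies $I(1)>1/2$, and tends to zero at infinity. Hence $I(c)=1/2$ has exactly one solution, and $c>1$. This equation rearranges to the one stated.

Since $\lfloor n/2\rfloor/n\to1/2$, the condition of Theorem 3 at $m=\lceil\rho n\rceil$ fails for all large $n$ when $1\le\rho<c$, and holds for all large $n$ when $\rho>c$. The claim follows. $\square$

The computations in [6, Figure 4] had placed the limiting ratio between $2.1$ and $2.2$.

## 5 Discussion

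The whole proof of the main theorem consists of formula (1) and Section 4.2. The table shows what takes the place of each step in [6].

| Step | Proof in [6] | Proof here |
|---|---|---|
| Bound for a single count | Lemma 10: two derivatives of $\log\Gamma$, a cited trigamma inequality [3] and a digamma evaluation | A geometric series |
| Worst cases at $\alpha=1/3$ | Lemma 11: repeated replacements in the count vector | Read off from (1) |
| Excluding $\alpha<1/3$ | Lemma 12: differentiation and the digamma recurrence | $m+it$ increases with $t$ |
| Excluding $\alpha>1/3$ | Lemmas 13 and 14: the trapezoidal rule, a rational bound for $\log(1+x)$, and separate inequalities for even and odd $n$ | The single line (2) |

Formula (1) also expresses the optimal worst-case regret as the elementary sum $A(3)=\sum_{i=0}^{n-1}\log\frac{m+3i}{n}$. This is an upper bound on the minimax regret used in minimum description length model selection [4].

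Our results assume $m\ge n$, so that a sequence of distinct symbols exists. They do not address the question raised in [6] of whether $1/3$ is also optimal for the expected regret.
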